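\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\lin}{lin}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{Linear Convergence of Generalized Matching Pursuit\\
from a Single Trial Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized matching pursuit converges linearly on smooth, strongly convex
objectives, at a rate set by the directional width of the atoms (Locatello,
Khanna, Tschannen and Jaggi, 2017). We prove this theorem, with its exact
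constant, by one chain of three inequalities. The existing proofs minimize an
upper model and a lower model of the objective, and connect the two minima
through the squared norm of the gradient. We minimize neither model, and compare
them term by term at one trial step. The proof covers non-symmetric atom sets,
approximate oracles, general norms and infinite dimension.
\end{abstract}

\section{Introduction}

Matching pursuit (MP) \citep{mz93} and the Frank-Wolfe method (FW) \citep{fw56}
build a solution one atom at a time, choosing each atom by its correlation with
the negative gradient. \citet{lktj17} gave explicit rates for MP on general
objectives and atom sets. Their main linear convergence result (Theorem~7 there)
says that every iteration multiplies the suboptimality by at most
\[
1-\delta^2\,\frac{\mu\,w^2}{L\,R^2}.
\]
Here $L$ and $\mu$ are the smoothness and strong convexity constants, $R$ and
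$w$ are the radius and the minimal intrinsic directional width of the atoms, and
$\delta$ is the accuracy of the oracle.

The original proof passes through an affine invariant theorem and two lemmas
that convert its constants. The shortest proof we know is the classical
steepest descent argument, applied to MP by \citet{l18}. It combines a
sufficient decrease bound with a Polyak--{\L}ojasiewicz (PL) inequality. In this
paper we show that both can be dropped:
\begin{itemize}
\item We prove the linear rate (Theorem~\ref{thm:lin}) directly from its
hypotheses. The proof, in Appendix~\ref{app:lin}, solves no auxiliary
minimization problem and has no case distinction.
\item The same comparison gives an affine invariant linear rate
(Theorem~\ref{thm:aff}). Without strong convexity it reduces to the usual FW
argument for the $1/t$ rates (Theorem~\ref{thm:sub}), so one argument serves for
both regimes.
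\end{itemize}
The rates themselves are not new. The contribution is the proof of
Theorem~\ref{thm:lin}, which we set beside the earlier proofs in
Section~\ref{sec:prior}.

\paragraph{Motivation.}
The algorithm minimizes its model along the chosen atom, so the analysis may
test any step length, including one that depends on the unknown optimum. We
stretch the atom until it descends at least as steeply as the vector pointing to
the optimum. We then shrink the step until its quadratic cost is covered by
strong convexity. The shrinking factor is the rate.

\paragraph{Notation.}
Let $\cH$ be a real Hilbert space, $\cA\subset\cH$ a bounded set of atoms, and
$V:=\lin(\cA)\ne\{0\}$. We fix a norm $\|\cdot\|$ on $V$, by default the Hilbert
norm, in which the radius $R:=\sup_{a\in\cA}\|a\|$ and the diameter $\Delta$ of
$\cA$ are finite. We write
\[
\sigma(d):=\sup_{a\in\cA}\ip{d}{a},\qquad
\|x\|_\cA:=\inf\{c>0: x\in c\conv(\cA)\}.
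\]

\section{Matching Pursuit and Frank-Wolfe Steps}\label{sec:alg}

Let $f:\cH\to\mathbb{R}$ be convex and Fr\'echet differentiable, and put
$D(y,x):=f(y)-f(x)-\ip{\nabla f(x)}{y-x}$. On a set $\cQ\subset V$, the function
$f$ is \emph{$L$-smooth} if $D(y,x)\le\frac L2\|y-x\|^2$ for all $x,y\in\cQ$,
and \emph{$\mu$-strongly convex} if $D(y,x)\ge\frac\mu2\|y-x\|^2$ for all
$x,y\in\cQ$. On a convex set, an $L$-Lipschitz gradient gives the first bound by
integration along the segment.

Let $x^\star$ minimize $f$ over $V$ (for MP) or over $\conv(\cA)$ (for FW). At
the iterate $x_t$ we write
\[
\eps_t:=f(x_t)-f(x^\star),\qquad r_t:=-\nabla f(x_t),\qquad u_t:=x^\star-x_t,
\]
and we denote the upper model by
\[
g_t(y):=f(x_t)-\ip{r_t}{y-x_t}+\tfrac L2\|y-x_t\|^2 .
\]
Throughout, $\cQ$ contains $x^\star$ and the iterates. \citet{lktj17} take
$\cQ=\rho\conv(\cA)$ with $\rho$ large enough for MP, and $\cQ=\conv(\cA)$
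for FW.

\subsection{Optimization over the span}

An oracle of accuracy $\delta\in(0,1]$ returns an atom $z_t\in\cA$ with
\begin{equation}\label{eq:lmo}
\ip{r_t}{z_t}\ge\delta\,\sigma(r_t).
\end{equation}

\begin{algorithm}[h]
\caption{Norm-corrective generalized MP \citep[Algorithm~4]{lktj17}}
\label{alg:mp}
\begin{algorithmic}[1]
\STATE Choose $x_0\in V$ and set $\cS:=\{x_0\}$
\FOR{$t=0,1,\dots$}
\STATE Obtain $z_t$ satisfying \eqref{eq:lmo} and add it to $\cS$
\STATE Let $x_{t+1}$ minimize $g_t$ over $x_t+\mathbb{R}z_t$ (Variant 0) or over
$\lin(\cS)$ (Variant 1)
\ENDFOR
\end{algorithmic}
\end{algorithm}

In the Hilbert norm, minimizing $g_t$ is the same as projecting $x_t+r_t/L$. In
both variants the search set contains every point $x_t+\gamma z_t$. If $f$ is
$L$-smooth on $\cQ$, we therefore have
$f(x_{t+1})\le g_t(x_{t+1})\le g_t(x_t+\gamma z_t)$. With $C:=LR^2$ this gives
\begin{equation}\label{eq:step}
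f(x_{t+1})-f(x_t)\le-\gamma\ip{r_t}{z_t}+\tfrac C2\gamma^2
\qquad\text{for all }\gamma\ge0 .
\end{equation}
The trial point $x_t+\gamma z_t$ need not lie in $\cQ$, since only the model is
evaluated there. We use nothing about the update except \eqref{eq:step}, which
also survives any later correction of the atoms that does not increase $f$.

\subsection{Optimization over the convex hull}

FW starts in $\conv(\cA)$, and its oracle returns $z_t\in\cA$ with
$\ip{r_t}{z_t-x_t}\ge\delta\sup_{a\in\cA}\ip{r_t}{a-x_t}$. The counterpart of
\eqref{eq:step} is
\begin{equation}\label{eq:fwstep}
f(x_{t+1})-f(x_t)\le-\gamma\ip{r_t}{z_t-x_t}+\tfrac12L\Delta^2\gamma^2
\qquad\text{for all }\gamma\in[0,1].
\end{equation}
By smoothness, it holds if the step size minimizes the right-hand side. It also
holds if $x_{t+1}$ minimizes $f$ or $g_t$ over a subset of $\conv(\cA)$
containing the segment $[x_t,z_t]$. We do not consider preset step sizes.

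\section{Sublinear Convergence Rates}

We first record the $1/t$ rates \citep[Theorems~1 and~2]{lktj17}. All proofs are
in Appendix~\ref{app}.

\begin{theorem}\label{thm:sub}
Let $f$ be convex, and $L$-smooth on $\cQ$.
\begin{enumerate}
\item[(a)] Any FW method satisfying \eqref{eq:fwstep} has
$\displaystyle\eps_t\le\frac{2\,(L\Delta^2/\delta+\eps_0)}{\delta t+2}$.
\item[(b)] If $\cA=-\cA$, and $x^\star$ and the iterates have atomic norm at most
$\rho$, then Algorithm~\ref{alg:mp} has
$\displaystyle\eps_t\le\frac{4\,(2L\rho^2R^2/\delta+\eps_0)}{\delta t+4}$.
\end{enumerate}
\end{theorem}

\section{Linear Convergence Rates}

The linear rate depends on the atoms through $R$ and one further constant.

\begin{definition}\label{def:w}
The \emph{minimal intrinsic directional width} of $\cA$ is
\[
w:=\inf_{d\in V\setminus\{0\}}\frac{\sigma(d)}{\|d\|_*},
\qquad\text{where }\ \|d\|_*:=\sup\{\ip du: u\in V,\ \|u\|\le1\}.
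\]
\end{definition}

In the Hilbert norm $\|d\|_*=\|d\|$ for $d\in V$, so $w$ is exactly the quantity
$\mathrm{mDW}(\cA)$ of \citet{lktj17}. We can now state their main theorem.

\begin{theorem}\label{thm:lin}
Let $\cA$ be bounded with $w>0$, and let $f$ be $L$-smooth and $\mu$-strongly
convex on $\cQ$. Then both variants of Algorithm~\ref{alg:mp} satisfy, for every
$t\ge0$,
\[
\eps_{t+1}\le(1-\kappa)\,\eps_t,\qquad
\kappa:=\delta^2\,\frac{\mu\,w^2}{L\,R^2}.
\]
\end{theorem}

\paragraph{General norms.}
\citet{lktj17} state the theorem for a given norm, but write the width and the
projection in their Hilbert form. For other norms we take the update to minimize
$g_t$, which is their stated design principle, and we normalize $d$ by the dual
norm. Some such reading is necessary. Take $\cA=\{\pm1\}\subset\mathbb{R}$,
$f(x)=x^2/2$, $\|x\|=|x|/2$ and $\delta=1$. Normalizing $d$ by $\|d\|$ or by
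$|d|$ would make $1-\kappa$ negative, while Definition~\ref{def:w} gives the
correct value $0$.

\section{Affine Invariant Rates}

For symmetric $\cA$ we may choose $\|\cdot\|=\|\cdot\|_\cA$. Then $R=w=1$, and
Theorem~\ref{thm:lin} gives the affine invariant factor $1-\delta^2\mu/L$ of
\citet{l18}.

The proof also applies to the affine invariant constants of \citet{lktj17}. Let
$\cQ=\rho\conv(\cA)$, and assume that $\cA=-\cA$ or $w>0$, so that $\sigma(d)>0$
unless $d\perp V$. Define
\[
\hat C:=\sup_{\substack{x\in\cQ,\ a\in\cA\\ 0<\tau\le1}}
\frac{2D(x+\tau\rho a,\,x)}{\tau^2},\qquad
\hat\mu:=\inf_{\substack{x,y\in\cQ\\ \Gamma(x,y)>0}}
\frac{2D(y,x)}{\Gamma(x,y)^2},\qquad
\Gamma(x,y):=\frac{\ip{-\nabla f(x)}{y-x}}{\rho\,\sigma(-\nabla f(x))},
\]
with $\Gamma(x,y):=0$ if $\nabla f(x)\perp V$.

\begin{theorem}\label{thm:aff}
Let $0<\hat C<\infty$, let $z_t$ satisfy \eqref{eq:lmo}, and let
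$x_{t+1}:=x_t+\tau_t\rho z_t$ with $\tau_t:=\rho\ip{r_t}{z_t}/\hat C$. If $\cQ$
contains $x^\star$ and the iterates, then
\[
\eps_{t+1}\le\big(1-\delta^2\hat\mu/\hat C\big)\,\eps_t .
\]
If $\cA=-\cA$, then also $\eps_t\le4\,(2\hat C/\delta+\eps_0)/(\delta t+4)$.
\end{theorem}

These are the bounds of Theorems~13 and~12 of \citet{lktj17} for their explicit
step. Theorem~\ref{thm:aff} is a supplement to the main theorem, and makes no
claim about their fully corrective affine invariant variant.

\section{Relation to Prior Analyses of MP}\label{sec:prior}

The short proofs of Theorem~\ref{thm:lin} that we know follow the analysis of
steepest descent \citep[Section~9.4]{bv04} and of greedy coordinate descent
\citep{n15}. This is the route of \citet{l18} and \citet{p20}, and
\citet{bbf26} use a version of it in Banach spaces. In its shortest form it has
three steps:
\begin{enumerate}
\item[(i)] Minimize the upper model \eqref{eq:step} in $\gamma$, to get the
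sufficient decrease $\eps_t-\eps_{t+1}\ge\ip{r_t}{z_t}^2/(2LR^2)$.
\item[(ii)] Minimize the lower model given by strong convexity over $V$, to get
the PL inequality $\eps_t\le\|r_t\|_*^2/(2\mu)$ \citep{p63,kns16}.
\item[(iii)] Derive $\ip{r_t}{z_t}\ge\delta w\|r_t\|_*$ from the oracle and the
width, check its sign, square it, and eliminate $\|r_t\|_*^2$ between (i)
and~(ii).
\end{enumerate}
Our proof shares with this one only the unpacking of the hypotheses, namely
\eqref{eq:step} and the width inequality \eqref{eq:width} below. Steps (i) and
(ii) and the squaring in (iii) are gone, and no lemma replaces them. The
classical proof is already short, so the saving is a few lines. Those lines,
however, contain both of its intermediate results.

The idea of a trial step has a long history. \citet{nes13} analyzes proximal
gradient steps by testing points on the segment towards the optimum.
\citet{ksj18} compare two quadratic models by rescaling the step. The closest
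precedent is the local linear optimization oracle of \citet{gh16}, which returns
a point at least as good as every nearby feasible point, at the price of a
longer step. Their algorithm must maintain a bound on the distance to the
optimum. For MP that distance is needed only in the analysis, where we can use
its exact value and lose no constant. We have not found this argument for MP in
the literature.

For Theorem~\ref{thm:sub} we claim no new idea. Its proof is the FW induction of
\citet{j13} and \citet{lj13}, which \citet{lktj17} transferred to MP. A common
treatment of the two methods also appears in \citet{g26}.

\appendix
\section{Proofs of the Rates}\label{app}

We drop the index $t$ from $r_t$, $z_t$ and $u_t$. The proof of the main theorem
in Appendix~\ref{app:lin} is independent of the other two.

\subsection{Sublinear rates}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
In both cases there are a direction $p$ and constants $K$ and $\eta\in(0,1]$
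such that
\[
\ip rp\ge\eta\ip ru
\qquad\text{and}\qquad
f(x_{t+1})-f(x_t)\le-\gamma\ip rp+\tfrac K2\gamma^2
\quad\text{for }\gamma\in[0,1].
\]
For (a), take $p=z-x_t$, $\eta=\delta$ and $K=L\Delta^2$, and use
$x^\star\in\conv(\cA)$. For (b), take $p=\rho z$, $\eta=\delta/2$ and
$K=C\rho^2$. Here symmetry bounds each of $\ip r{x^\star}$ and $\ip r{-x_t}$ by
$\rho\,\sigma(r)$, so $\ip ru\le2\rho\,\sigma(r)$ and \eqref{eq:lmo} applies.

Convexity gives $\ip ru\ge\eps_t$, hence
$\eps_{t+1}\le(1-\eta\gamma)\eps_t+K\gamma^2/2$. Put $B:=K/\eta+\eps_0$ and
$n:=\eta t+2$. Both claims read $\eps_t\le2B/n$, which holds at $t=0$. If it
holds at $t$, then $\gamma=2/n$ and $K\le\eta B$ give
\[
\eps_{t+1}\le\Big(1-\frac{2\eta}{n}\Big)\frac{2B}{n}+\frac{2\eta B}{n^2}
=\frac{2B(n-\eta)}{n^2}\le\frac{2B}{n+\eta}.\qedhere
\]
\end{proof}

\subsection{Linear rate}\label{app:lin}

\noindent\textbf{Theorem~\ref{thm:lin} (restated).}
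\emph{If $w>0$ and $f$ is $L$-smooth and $\mu$-strongly convex on $\cQ$, then
Algorithm~\ref{alg:mp} satisfies $\eps_{t+1}\le(1-\kappa)\eps_t$ with
$\kappa=\delta^2\mu w^2/(LR^2)$.}

\begin{proof}
Since $u\in V$, Definition~\ref{def:w} gives
\begin{equation}\label{eq:width}
w\,\ip du\le\|u\|\,\sigma(d)
\end{equation}
for all $d\in V$. This extends to all $d\in\cH$, because both sides are
continuous in $d$ and ignore a component in $V^\perp$, and $V+V^\perp$ is dense.

Set $s:=\|u\|/(\delta w)$. Then $s\ip rz\ge\ip ru$ by \eqref{eq:lmo} and
\eqref{eq:width}, and $\kappa Cs^2=\mu\|u\|^2$ because $C=LR^2$. Taking
$\gamma=\kappa s$ in \eqref{eq:step},
\begin{equation}\label{eq:chain}
\begin{aligned}
f(x_{t+1})-f(x_t)
&\le\kappa\Big(-s\ip rz+\tfrac12\kappa Cs^2\Big)\\
&\le\kappa\Big(-\ip ru+\tfrac\mu2\|u\|^2\Big)
\;\le\;\kappa\big(f(x^\star)-f(x_t)\big),
\end{aligned}
\end{equation}
where the last inequality is the definition of strong convexity. This is the
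claim.
\end{proof}

\subsection{Affine invariant rates}

\begin{proof}[Proof of Theorem~\ref{thm:aff}]
We first check \eqref{eq:step} with $C=\hat C/\rho^2$. The step
$\gamma=\tau_t\rho\ge0$ minimizes its right-hand side, so it suffices to show
$h(\tau_t)\le0$, where
\[
h(\tau):=D(x_t+\tau\rho z,\,x_t)-\tfrac12\hat C\tau^2 .
\]
For $\tau_t\le1$ this is the definition of $\hat C$, but $\tau_t$ may exceed
$1$. Note that $h(0)=h'(0)=0$, and let $\bar\tau$ be the largest minimizer of
$h$ on $[0,\tau_t]$. Suppose $\bar\tau<\tau_t$. Then $h'(\bar\tau)=0$, and the
point $y:=x_t+\bar\tau\rho z$ lies in $[x_t,x_{t+1}]\subset\cQ$. For small
$\xi>0$ we get
\[
h(\bar\tau+\xi)-h(\bar\tau)=D(y+\xi\rho z,\,y)-\tfrac12\hat C\xi^2\le0,
\]
which contradicts the choice of $\bar\tau$. Hence $\bar\tau=\tau_t$ and
$h(\tau_t)\le h(0)=0$.

The sublinear bound now follows from the proof of Theorem~\ref{thm:sub}(b), with
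$K=\hat C$. For the linear bound, the case $\eps_t=0$ is \eqref{eq:step} at
$\gamma=0$. Otherwise $\ip ru\ge\eps_t>0$, so $\Gamma:=\Gamma(x_t,x^\star)>0$.
Set $s:=\rho\Gamma/\delta$ and $\kappa:=\delta^2\hat\mu/\hat C$. Then
$s\ip rz\ge\ip ru$ by \eqref{eq:lmo}, and
$\kappa Cs^2=\hat\mu\Gamma^2\le2D(x^\star,x_t)$. So \eqref{eq:chain} holds with
$D(x^\star,x_t)$ in place of $\frac\mu2\|u\|^2$, and its last step is now an
equality.
\end{proof}

\end{document}
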